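# The Price of Monotonicity in Graph Neural Networks Is Not Primitive Recursive

Claude

*Autonomous unpublished manuscript*

## Abstract

Wałęga and Cuenca Grau use well-quasi-orders to translate graph neural networks (GNNs) with structural preservation properties into monotonic GNNs, whose aggregation and combination functions are non-decreasing. Their argument does not bound the size of the resulting network.

We show that, for preservation under injective homomorphisms or embeddings, no primitive recursive bound exists. We construct ReLU GNNs with sum, mean and max aggregation, constant width and $O(n)$ layers that have monotonic equivalents, but only of size at least Ackermannian in $n$. Size counts only the features in all layers, so the monotonic network may use arbitrary non-decreasing real functions at no cost. We also prove exponential lower bounds for constant-depth networks that use only sums, and for homomorphism-preserved networks that use only means and a strict threshold.

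The main proof combines nested expansions into unit fractions with a lower bound on order dimension.

## 1 Introduction

A graph neural network (GNN) is *monotonic* if all its aggregation and combination functions are non-decreasing. Such a network never withdraws a positive prediction when nodes, edges or labels are added, which allows its predictions to be explained by rules [4]. A network with negative weights may offer the same guarantee, for reasons that are not visible in any single layer.

Wałęga and Cuenca Grau [1, 2] connect the semantic guarantee with the architecture. They describe a GNN preserved under injective homomorphisms by finitely many minimal trees, turn these into a formula, and turn the formula into a GNN with non-negative weights. They conclude that non-negative weights cost no expressiveness within this class (see Section 4.1 for a qualification on undirected graphs). For embeddings, they add an *augmentation* layer that preprocesses labels. Finiteness comes from a well-quasi-order, which leaves the size of the translation open.

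We ask how small the monotonic network can be made. Its *size* is the total number of features in its layers, which is at most width times depth. We obtain the following bounds, on both undirected and directed graphs (Theorems 6 and 11):

- For **injective homomorphisms** and **embeddings**, there are ReLU GNNs with sum, mean and max aggregation, constant width and $O(n)$ layers whose monotonic equivalents all have at least Ackermannian size.
- For **homomorphisms**, there are five-layer GNNs of width $O(n^2)$, with mean aggregation and a strict threshold, whose monotonic equivalents have size $2^{\Omega(n)}$.
- With **sum aggregation alone**, the same exponential bound holds for six-layer GNNs of width $O(n^2)$ preserved under injective homomorphisms.

In every case monotonic equivalents exist, and the bound holds even if augmentation is free.

Large minimal trees do not suffice to prove such results. The property of having at least $K$ neighbours has a large minimal tree, yet it needs only one feature. Counting bits does not work either, since a real feature can encode an entire neighbourhood. We instead use the order on feature vectors. If a node holds at most two out of $K$ possible items, a monotonic network needs about $\log\log K$ features to tell the rest of the graph which items are present. With subtraction, a constant number suffices.

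The main difficulty is to make $K$ enormous while the network stays small and preserved under injective homomorphisms on *all* graphs. Mean aggregation supplies reciprocals of degrees. Sums of reciprocals can fall extremely close to a threshold, as in Sylvester's expansion $\frac12+\frac13+\frac17+\frac1{43}+\cdots$ of $1$. We nest such expansions, so that each block of layers iterates the growth rate of the previous block.

The equivalence between preservation and monotonic architectures therefore cannot be made efficient. Even for one fixed sequence of layers, changing only the classification threshold makes the size of the smallest monotonic equivalent grow like a tower of exponentials.

## 2 Related Work

The study of GNNs through graded modal logic begins with Barceló et al. [3]; see [5] for a recent survey. Tena Cucala et al. [4] relate GNNs with non-negative weights to Datalog. The closest work is [1] and its companion on directed graphs [2], which provide the translations whose cost we study. Networks combining several aggregation functions, as ours do, are used in practice [6].

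Monotonicity has an exponential cost for Boolean circuits [7]. There are related lower bounds for monotone real circuits [8] and for threshold networks with positive weights [9]. These results do not apply to the monotonic GNNs of [1], in which one combination function can compute any monotone function of a node's labels. We know of no earlier lower bound on the cost of translating ReLU GNNs into that model. For first-order logic, preservation theorems can have non-elementary or even non-computable cost [10, 11]. Those bounds concern formula length, which large minimal models already force to be large. Ackermannian growth is also familiar from other uses of well-quasi-orders [12].

Several of our ingredients are known. Lemma 4 is an order-dimension argument going back to Spencer [13], which Sarangi et al. [14] apply to neural set functions. The unit-fraction recursion is modelled on Sylvester's [15]. Fusible numbers [16] are an earlier example of a simple recursion that produces tiny gaps between rationals. Treating inputs that are too large or too small trivially is the idea behind slice functions [17]. Our exponential bounds use de Wolf's matrix for unique disjointness [18]. Lemma 5 adapts arguments of Kaibel and Weltge [19] and Braverman and Moitra [20] to the blocky covers of [21].

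## 3 Background

**Graphs.** A graph $G=(V,E,\lambda)$ is finite, simple and undirected, with labels $\lambda:V\to\{0,1\}^d$. The $d$ coordinates are called *propositions*, and a node is *unlabelled* if its label is zero. We write $N(v)$ for the neighbours of $v$ and $\deg(v)$ for their number. Walks may repeat nodes. Vectors are ordered componentwise.

A *homomorphism* is a map $f$ on nodes that preserves edges and satisfies $\lambda(v)\le\lambda(f(v))$. An *embedding* is an isomorphism onto an induced subgraph, and hence an injective homomorphism. A node classifier is *preserved* under a kind of map if such maps send accepted nodes to accepted nodes.

All our results and proofs also apply to directed graphs. There $N(v)$ is the set of successors, walks follow edges, and undirected graphs are read as symmetric directed graphs. Proposition 12(b) is claimed only for directed graphs.

**Graph Neural Networks.** Starting from $\lambda^{(0)}=\lambda$, layer $t$ computes

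$$\lambda^{(t)}(v)=\mathsf{comb}_t\Big(\lambda^{(t-1)}(v),\ \mathsf{agg}_t\big(\{\!\{\lambda^{(t-1)}(u):u\in N(v)\}\!\}\big)\Big).$$

The *width* of a GNN is the largest output dimension of a layer. Its *size* is the sum of these dimensions.

A GNN is *standard* if it satisfies three conditions:

- Each aggregation is componentwise SUM, MEAN or MAX, with value zero on the empty multiset.
- Each combination is a rational affine map followed by ReLU or by the truncated ReLU $\sigma(x)=\min(1,\max(0,x))$.
- A node is accepted when its scalar output is at least a rational threshold.

We say so explicitly when a strict threshold is used instead.

**Monotonic GNNs.** We follow [1]. For multisets of vectors, $M\le M'$ means that some injection sends each element of $M$ to an element of $M'$ that is at least as large. In a *monotonic GNN* (MGNN), all aggregation and combination functions are non-decreasing, and so is the final classification function. *Positive-weight GNNs* are the special case with non-negative weight matrices, a non-decreasing activation, and aggregation by sums, maxima, or sums of a fixed number of largest values.

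An *augmented MGNN* first applies an arbitrary function to each label. We do not count this step in its size, so lower bounds for augmented MGNNs also hold for MGNNs.

**Logic and Growth Rates.** Formulae of $\exists^+\mathcal{GML}$ are built from propositions and truth constants using $\land$, $\lor$ and $\Diamond^{\ge k}$ ("at least $k$ neighbours satisfy"). We use two results of [1]:

- **(F1)** For fixed $d$, rooted labelled trees of bounded height are well-quasi-ordered by root-preserving injective homomorphisms [1, Corollary 5].
- **(F2)** Every $\exists^+\mathcal{GML}$ formula has an equivalent positive-weight GNN [1, Theorem 15 and its proof].

We write $f^{(i)}$ for the $i$-fold iterate of a numerical function $f$, and define

$$\mathrm{Ack}_1(k)=2k,\qquad \mathrm{Ack}_{n+1}(k)=\mathrm{Ack}_n^{(k)}(1).$$

Thus $\mathrm{Ack}_2(k)=2^k$, and $\mathrm{Ack}_3(k)$ is a tower of $k$ twos. The function $\mathrm{Ack}_n(n)$ eventually exceeds every primitive recursive function.

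## 4 An Order-Theoretic Toolkit for Monotonic GNNs

We need a way to show that a classifier has a monotonic equivalent, and a way to show that every such equivalent is large. Proofs are in the appendix.

### 4.1 Domination and Definability

For nodes $v,v'$ of possibly different graphs, write $v\sqsubseteq_0v'$ if $\lambda(v)\le\lambda(v')$. Write $v\sqsubseteq_{r+1}v'$ if $\lambda(v)\le\lambda(v')$ and there is an injection $f:N(v)\to N(v')$ with $u\sqsubseteq_r f(u)$ for all $u\in N(v)$. The following lemma is the minimal-tree argument of [1], in the form that we need.

**Lemma 1.** *If a classifier is preserved under $\sqsubseteq_r$ for some $r$, then it is preserved under injective homomorphisms, definable in $\exists^+\mathcal{GML}$, and equivalent to a positive-weight GNN.*

On directed graphs, every $L$-layer GNN preserved under injective homomorphisms satisfies the hypothesis with $r=L$. On undirected graphs it need not, because walks can turn back. For example, "some walk $v,u,z$ with $z\ne v$ ends in proposition $p$" is preserved under injective homomorphisms but under no $\sqsubseteq_r$, so it is not definable in $\exists^+\mathcal{GML}$. We therefore verify the hypothesis directly for our examples instead of appealing to [1, Corollary 8].

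### 4.2 Summaries at a Hub

When one part of a graph meets the rest at a single node, its whole influence passes through the features of that node.

**Definition 2.** A *hub family* consists of a graph $G_\emptyset$ with a node $h$, called the *hub*, and further disjoint graphs $Z_i$ with nodes $z_i$, for $i$ in a finite set $I$. For $S\subseteq I$, the graph $G_S$ is obtained from $G_\emptyset$ by adding $Z_i$ and the edge $\{h,z_i\}$ for each $i\in S$. A *summary of dimension $m$* is a map $H:2^I\to\mathbb R^m$ such that $S\subseteq S'$ implies $H(S)\le H(S')$.

**Lemma 3.** *For every hub family and every augmented MGNN of size $m$, there is a summary $H$ of dimension $m$ with the following property. If some node of $G_\emptyset$ is accepted in $G_S$ and rejected in $G_{S'}$, then $H(S)\not\le H(S')$.*

### 4.3 Two Lower Bounds on Dimension

The first bound concerns membership in sets of at most two items. It grows slowly, but we will apply it to very large sets $I$.

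**Lemma 4** (cf. [13, 14]). *Let $H$ be a summary of dimension $m$. If $H(\{j\})\not\le H(\{i,i'\})$ for all distinct $i,j,i'\in I$, then $|I|\le2^{2^m}$.*

For the second bound, the items are the subsets of $[n]=\{1,\dots,n\}$. For $q\subseteq[n]$, put $U_q=\{s\subseteq[n]:|s\cap q|=1\}$.

**Lemma 5.** *Let $H$ be a summary of dimension $m$ on these items. If $H(\{s\})\not\le H(U_q)$ whenever $s\cap q=\emptyset$, then $m\ge(9/8)^{n/2}/(n+1)$.*

## 5 Lower Bounds for Structural Preservation Classes

### 5.1 Injective Homomorphisms and Embeddings

Our main result is the following.

**Theorem 6.** *There are a constant $c$ and a finite set $P\subset\mathbb Q$ such that, for all $n\ge3$ and $k\ge1$, there is a standard ReLU GNN $\mathcal N_{n,k}$ over seven propositions with these properties:*

1. *It has at most $cn$ layers, width at most $c$, and all weights and biases in $P$. Only its threshold, $2-\frac1{k+3}$, depends on $k$.*
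2. *It is preserved under injective homomorphisms, hence under embeddings, and is equivalent to a positive-weight GNN.*
3. *Every augmented MGNN that agrees with it on all undirected trees has size greater than $\mathrm{Ack}_n(k)$.*

Taking $k=n$ rules out any primitive recursive bound in terms of the description length of the original network. Taking $n=3$ gives a fixed sequence of layers for which the cost exceeds a tower of height $k$.

The network computes a sequence of *costs* $\varepsilon_1,\dots,\varepsilon_n$, which can only decrease as the graph grows. Its propositions are $m_0,m_1,m_2,a,b,a',b'$. We write $\#_p(v)$ for the number of neighbours of $v$ that carry proposition $p$.

We first describe the membership test. A node $z$ is an *item* if $\#_a(z)+\#_b(z)\ge1$. Let $W(v)$ be the number of walks $v,u,z$ ending in an item. A node $v$ is *matched* if some walk $v,u,z$ satisfies

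$$\#_a(z)+\#_{a'}(v)\ge\deg(v)\quad\text{and}\quad\#_b(z)+\#_{b'}(v)\ge\deg(v).$$

Next, we specify which nodes take part at level $\ell\ge1$. A node is *$\ell$-marked* if it carries $m_{\ell\bmod3}$. Consider two counts at $v$: its $\ell$-marked neighbours, and the walks $v,u,z$ with both $u$ and $z$ $\ell$-marked. The node $v$ is

- *$\ell$-saturated* if either count is at least two;
- *$\ell$-active* if both counts equal one;
- *$\ell$-idle* otherwise.

The marked neighbour of an active node is its *head*.

**Definition 7.** Put $\mathrm{clip}_w(x)=\max(-w,\min(x,w))$. The *slacks* are

$$s_1(v)=\begin{cases}1&\text{if }W(v)\ge3,\\0&\text{if }W(v)\le2\text{ and }v\text{ is matched},\\-1&\text{otherwise},\end{cases}\qquad s_{\ell+1}(v)=\frac{17}4-\sum_{u\in N(v)}\varepsilon_\ell(u).$$

The *cost* $\varepsilon_\ell(v)$ is $2$ if $v$ is $\ell$-idle and $0$ if $v$ is $\ell$-saturated. If $v$ is $\ell$-active, has degree $D$, and has a head of degree $M$, then

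$$\varepsilon_\ell(v)=\frac1{2D}+\frac1{2M}-\mathrm{clip}_w\big(s_\ell(v)\big),\qquad w=\begin{cases}\frac1{8D^2}&\text{if }D=M,\\0&\text{otherwise}.\end{cases}$$

All costs lie in $[0,2]$. The head lets a network obtain $1/D^2$ by taking two means.

**Lemma 8.** *The function $2-\varepsilon_n$ is computed by $O(n)$ standard ReLU layers of constant width, with parameters from a finite set independent of $n$.*

Adding a neighbour can lower the slack. However, clipping ensures that the effect on the cost is outweighed by the increase in degree.

**Lemma 9.** *If $v\sqsubseteq_{\ell+2}v'$, then $\varepsilon_\ell(v)\ge\varepsilon_\ell(v')$.*

Now consider an active node with $D=M$ in a tree. If its parent and head are idle at the level below, its other $D-2$ neighbours share a budget of $\frac14$. Each can spend almost all that remains, leaving a much smaller unit fraction to the next. The number of these steps grows with $D$, so each level iterates the level below it. At the very end, acceptance depends on whether one node of enormous degree is matched.

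**Lemma 10.** *For all $n\ge3$ and $k\ge1$, there is a hub family of trees with $|I|>2^{2^{\mathrm{Ack}_n(k)}}$ and nodes $(r_j)_{j\in I}$ in $G_\emptyset$ such that, whenever $|S|\le2$,*

$$\varepsilon_n(r_j)\le\tfrac1{k+3}\text{ in }G_S\quad\Longleftrightarrow\quad j\in S.$$

Theorem 6 follows by combining these lemmas with Section 4.

### 5.2 Homomorphisms and Single Aggregation Functions

The preceding construction depends on counting neighbours and uses three aggregation functions. An exponential gap remains under homomorphism preservation, and with a single aggregation function.

**Theorem 11.** *For every $n\ge1$ there are two standard GNNs over $2n+1$ propositions, with truncated ReLU, width $O(n^2)$, and parameters of $O(n)$ bits:*

- *one has five layers, uses only MEAN and a strict threshold, and is preserved under homomorphisms;*
- *the other has six layers, uses only SUM, and is preserved under injective homomorphisms.*

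*Each is equivalent to a positive-weight GNN. Every augmented MGNN that agrees with either of them on all undirected stars has size at least $(9/8)^{n/2}/(n+1)$.*

Both networks test whether $\sum_{s\in S}(|s\cap q|-1)^2$ is positive. This sum grows with $S$. It can be evaluated from $O(n^2)$ statistics of $S$, using some negative coefficients.

Finally, we identify two settings in which Ackermannian growth cannot occur.

**Proposition 12.**

*(a) Every $L$-layer GNN over $d$ propositions that is preserved under homomorphisms has an equivalent MGNN whose size is bounded by a primitive recursive function of $L$ and $d$.*

*(b) On directed graphs, consider a standard GNN of description length $B$ that uses only truncated ReLU, SUM and MAX. If it is preserved under injective homomorphisms, then it has an equivalent MGNN of size $2^{B^{O(1)}}$.*

Of the three relations studied in [1], homomorphism is thus the only one that admits a primitive recursive bound. On directed graphs, the SUM bound of Theorem 11 is optimal up to a polynomial in the exponent.

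## 6 Conclusion

A standard GNN can be preserved under injective homomorphisms and have a monotonic equivalent, while every such equivalent is larger by an Ackermannian amount. The obstruction is the componentwise order on feature vectors. It cannot be removed by richer monotone activations or aggregations, by higher precision, or by preprocessing labels.

**Limitations.** Our bounds are worst-case statements about exact equivalence, and the trees witnessing Theorem 6 are themselves enormous. We give no matching upper bound for that theorem. We do not know whether SUM and ReLU alone can force non-elementary size. For homomorphisms, our lower bound uses a strict threshold and is far below the upper bound of Proposition 12(a).

# Technical Appendix

## A Proofs for Section 4

**Proof of Lemma 1.** An injective homomorphism $f$ satisfies $v\sqsubseteq_r f(v)$ for every $r$, by induction on $r$. This gives the first claim.

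We have $v\sqsubseteq_r v'$ exactly when the tree of walks of length at most $r$ from $v$ has a root-preserving injective homomorphism into the corresponding tree for $v'$. By (F1), there are finitely many accepted nodes $v_1,\dots,v_t$ such that a node $v'$ is accepted exactly when $v_i\sqsubseteq_r v'$ for some $i$.

Let $\chi_v^0$ be the conjunction of the propositions at $v$, and put

$$\chi_v^{j+1}=\chi_v^0\land\bigwedge_{\emptyset\ne X\subseteq N(v)}\Diamond^{\ge|X|}\bigvee_{u\in X}\chi_u^j.$$

By induction and Hall's marriage theorem, $v'$ satisfies $\chi_v^j$ exactly when $v\sqsubseteq_jv'$. So $\bigvee_i\chi_{v_i}^r$ defines the classifier, and (F2) applies. ∎

**Proof of Lemma 3.** Let $\lambda_S^{(t)}(v)$ be the vector at $v$ in $G_S$ after $t$ monotonic layers. For $t=0$ this is the augmented label, which does not depend on $S$. Let $H(S)\in\mathbb R^m$ be the concatenation of the vectors $\lambda_S^{(t)}(h)$ for $t\ge1$.

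If $S\subseteq S'$, then $G_S$ is an induced subgraph of $G_{S'}$. Induction on $t$ gives $\lambda_S^{(t)}(v)\le\lambda_{S'}^{(t)}(v)$ for all nodes $v$ of $G_S$. Hence $H$ is a summary.

Now let $S,S'$ be arbitrary sets with $H(S)\le H(S')$. We show by induction on $t$ that $\lambda_S^{(t)}(v)\le\lambda_{S'}^{(t)}(v)$ for all nodes $v$ of $G_\emptyset$. For $t=0$ the vectors are equal. For $t\ge1$ and $v=h$, the inequality is our assumption. Any other $v$ has the same neighbours in both graphs, all in $G_\emptyset$, so the inequality follows from the induction hypothesis and monotonicity.

Thus every node of $G_\emptyset$ accepted in $G_S$ is accepted in $G_{S'}$. ∎

**Proof of Lemma 4.** Suppose that $|I|\ge2^{2^m}+1$, and order $I$ linearly. By the Erdős–Szekeres theorem, any $x^2+1$ reals in a sequence contain a weakly monotone subsequence of length $x+1$. Apply this successively to the $m$ coordinates of the sequence $(H(\{i\}))_{i\in I}$. We obtain $i<j<i'$ on which every coordinate is weakly monotone. For each coordinate $e$,

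$$H_e(\{j\})\le\max\big(H_e(\{i\}),H_e(\{i'\})\big)\le H_e(\{i,i'\}).$$

This contradicts the hypothesis. ∎

**Proof of Lemma 5.** For a coordinate $e$, let

$$F_e=\{(s,q):H_e(\{s\})>H_e(U_q)\}.$$

These $m$ sets cover all $3^n$ disjoint pairs. None contains a pair with $|s\cap q|=1$, since then $\{s\}\subseteq U_q$. It suffices to show that each $F_e$ contains at most $(n+1)2^{3n/2}$ disjoint pairs.

Let $\rho(y)$ count the sets $s'$ with $H_e(\{s'\})\le y$. Then $(s,q)\in F_e$ exactly when $\rho(H_e(\{s\}))>\rho(H_e(U_q))$. Write these two integers with $n+1$ bits, most significant first. Partition the disjoint pairs in $F_e$ by the first position at which the two integers differ, and let $R$ be a non-empty part.

For a pair in $R$, let $\kappa$ be the common prefix before that position. On $R$, the value $\kappa$ is determined by $s$ alone and also by $q$ alone. If $(s,q),(s',q')\in R$ have the same prefix, then $(s,q')\in F_e$, and therefore $|s\cap q'|\ne1$.

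Choose $(s,q)$ uniformly from $R$, viewing sets as bit vectors, and put $Y_i=(\kappa,s_{<i},q_{>i})$. Given any value of $Y_i$, at least one of $s_i,q_i$ is always zero. Otherwise two pairs $(s,q),(s',q')$ with that value would have $i\in s$ and $i\in q'$. The set $s\cap q'$ agrees below $i$ with $s'\cap q'=\emptyset$, and above $i$ with $s\cap q=\emptyset$. It would therefore equal $\{i\}$, which is impossible.

Write $\mathrm{Ent}$ for Shannon entropy in bits. By the chain rule, and since conditioning does not increase entropy,

$$\mathrm{Ent}(s\mid q)+\mathrm{Ent}(q\mid s)\le\sum_{i=1}^n\big(\mathrm{Ent}(s_i\mid Y_i)+\mathrm{Ent}(q_i\mid Y_i)\big)\le n.$$

Hence

$$2\log_2|R|=\mathrm{Ent}(q)+\mathrm{Ent}(s\mid q)+\mathrm{Ent}(s)+\mathrm{Ent}(q\mid s)\le3n.$$

There are at most $n+1$ parts, which gives the required bound. ∎

## B Proofs for Section 5.1

**Proof of Lemma 8.** A constant number of ReLU layers can evaluate, at each node, any fixed expression built from rational affine maps, minima and maxima, while copying the other features. Signed values are stored as their positive and negative parts. In particular, we can compute:

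- comparisons of integers, by $[x\ge y]=\sigma(x-y+1)$;
- Boolean operations on bits;
- the product of a bit $\beta$ and a number $x\in[0,2]$, by $\mathrm{ReLU}(x+2\beta-2)$.

We keep the labels throughout.

*The first slack.* One SUM layer gives the degree and all counts $\#_p$. Two more give $W(v)$ and the sums $\Sigma_a,\Sigma_b$ of $\#_a(z),\#_b(z)$ over all walks $v,u,z$. Two MAX layers give the maxima $\mu_a,\mu_b,\mu_{ab}$ of $\#_a(z)$, $\#_b(z)$ and $\#_a(z)+\#_b(z)$ over these walks. Put $p=\deg(v)-\#_{a'}(v)$ and $q=\deg(v)-\#_{b'}(v)$.

Whether $v$ is matched matters only when $v$ is $1$-active and $W(v)\le2$. In this case some walk $v,u,z$ exists, and at most two such walks have a non-zero pair $(\#_a(z),\#_b(z))$. Pad the non-zero pairs with $(0,0)$ to obtain exactly two pairs. Then $v$ is matched exactly when one of them is at least $(p,q)$. We claim that this is equivalent to

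$$\mu_a\ge p\ \land\ \mu_b\ge q\ \land\ \big(\mu_{ab}\ge\mu_a+\mu_b\ \lor\ \Sigma_a-\mu_a\ge p\ \lor\ \Sigma_b-\mu_b\ge q\big).\tag{1}$$

Suppose that (1) holds. Under the first disjunct, one pair equals $(\mu_a,\mu_b)$. Under the second, both first coordinates are at least $p$, so a pair with second coordinate $\mu_b$ works. The third is symmetric.

Conversely, suppose that a pair is at least $(p,q)$. The first two conjuncts then hold. Either the pair equals $(\mu_a,\mu_b)$, or one of its coordinates is the smaller of the two values in that coordinate. Each case gives one of the disjuncts.

Condition (1) is a Boolean combination of integer comparisons. We can therefore compute $s_1$ at all $1$-active nodes.

*From slack to cost.* Let $m$ be the bit indicating that a node is $\ell$-marked. The integers $\nu=\mathrm{SUM}(m)$ and $\mathrm{SUM}(m\cdot\min(\nu,2))$ determine whether a node is idle, active or saturated. Compute

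$$x=\mathrm{MEAN}(m),\qquad y=\mathrm{MAX}(m\cdot x),\qquad z=\mathrm{MEAN}(m\cdot x).$$

These values lie in $[0,1]$ at every node. At an active node they equal $1/D$, $1/M$ and $1/(DM)$. Hence, at an active node,

$$\tfrac18\,\mathrm{ReLU}(z-|x-y|)=\frac{\max(0,1-|D-M|)}{8DM}=w.$$

Use the left-hand side as the value of $w$ at all nodes, and compute $e=(x+y)/2-\mathrm{clip}_w(s_\ell)$. Then $e\le2$ everywhere, and $e=\varepsilon_\ell\ge0$ at active nodes. Therefore

$$\varepsilon_\ell=2\,[\text{idle}]+\mathrm{ReLU}\big(e+2\,[\text{active}]-2\big).$$

One more SUM layer gives $s_{\ell+1}$.

Each level uses a constant number of layers and features, and its parameters depend only on $\ell\bmod3$. A last layer outputs $2-\varepsilon_n$. ∎

**Proof of Lemma 9.** We use induction on $\ell$. The relation $v\sqsubseteq_{\ell+2}v'$ gives injections from the walks of lengths one and two at $v$ to those at $v'$, under which labels can only increase. So if $v$ is saturated, then so is $v'$. If $v$ is active, then $v'$ is active or saturated. Since costs lie in $[0,2]$, only the case in which both nodes are active remains.

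The injection on neighbours maps the head of $v$ to the head of $v'$. Using primes for quantities at $v'$, we have $D\le D'$ and $M\le M'$.

Suppose that $D<D'$. The term $\frac1{2D}+\frac1{2M}$ decreases by at least

$$\frac1{2D}-\frac1{2(D+1)}\ge\frac1{4D^2}.$$

Both clipped terms have absolute value at most $1/(8D^2)$, so the cost cannot increase. The case $M<M'$ is symmetric, since $w$ is non-zero only when $D=M$, and likewise for $w'$.

Finally, suppose that $D=D'$ and $M=M'$. It suffices to prove $s_\ell(v)\le s_\ell(v')$.

For $\ell=1$, the injection on walks of length two sends each endpoint $z$ to an endpoint $z'$ with $z\sqsubseteq_1z'$. So no count $\#_p$ decreases, either at these endpoints or at $v$. Thus $W(v)\le W(v')$. Since the degrees are equal, $v'$ is matched if $v$ is.

For $\ell>1$, the injection $N(v)\to N(v')$ is a bijection. By the induction hypothesis, the sum of the neighbours' costs $\varepsilon_{\ell-1}$ cannot increase. ∎

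**Proof of Lemma 10.** For integers $D\ge4$, define

$$f_1(D)=8D^2,\qquad f_{\ell+1}(D)=\max\big(8D^2,\ f_\ell^{(D-2)}(4)\big),$$

$$g_1(D)=D,\qquad g_{\ell+1}(D)=g_\ell\big(f_\ell^{(D-3)}(4)\big).$$

We construct two kinds of rooted trees, each with a level $\ell$ and a parameter $D\ge4$. Nodes are unlabelled unless stated otherwise. The root has $D-1$ children and will receive one further neighbour, its parent. One child is an $\ell$-marked head, whose own children are one $\ell$-marked leaf and $D-2$ unlabelled leaves. The root will have no other neighbour carrying $m_0$, $m_1$ or $m_2$. It is therefore $\ell$-active with $M=D$, and its cost is

$$\frac1D-\mathrm{clip}_{1/(8D^2)}(s_\ell).\tag{2}$$

The parent of a root of level $\ell+1$ will be either a root of level $\ell+2$ or an unlabelled leaf. In both cases the parent has no $\ell$-marked neighbour. The head of a root of level $\ell+1$ has none either. Each therefore contributes $2$ to the sum defining $s_{\ell+1}$. So at such a root,

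$$s_{\ell+1}=\frac14-\sum_u\varepsilon_\ell(u),\tag{3}$$

where $u$ ranges over the $D-2$ children other than the head. We now specify these children.

*Step 1: trees that almost exhaust a budget.* In $T_1(D)$, they are $D-3$ leaves and one node with three children, each of which has one leaf labelled $a$. In $T_{\ell+1}(D)$, they are the roots of

$$T_\ell(D_0),\dots,T_\ell(D_{D-3}),\qquad\text{where }D_i=f_\ell^{(i)}(4).$$

**Claim 1.** The root of $T_\ell(D)$ has cost $\varepsilon_\ell=1/D-1/f_\ell(D)$.

For $\ell=1$, we have $W\ge3$ and $s_1=1$, so (2) gives the claim. At level $\ell+1$, the sum in (3) telescopes:

$$s_{\ell+1}=\frac14-\sum_{i=0}^{D-3}\Big(\frac1{D_i}-\frac1{D_{i+1}}\Big)=\frac1{D_{D-2}}.$$

Clipping this value gives $1/f_{\ell+1}(D)$, as required.

*Step 2: trees that depend on one match.* For $0\le j\le g_\ell(D)-3$, we define a tree $Q_\ell^j(D)$. In $Q_1^j(D)$, the children other than the head are a hub, $j$ leaves labelled $a'$, and $D-3-j$ leaves labelled $b'$. We call its root the *probe*. The tree $Q_{\ell+1}^j(D)$ is obtained from $T_{\ell+1}(D)$ by replacing the last subtree $T_\ell(D_{D-3})$ with $Q_\ell^j(D_{D-3})$. Thus $Q_\ell^j(D)$ contains one probe, of degree $g_\ell(D)$. The hub may receive additional neighbours without affecting (2), (3) or Claim 1.

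**Claim 2.** Suppose that the probe has $W\le2$. If it is matched, the root of $Q_\ell^j(D)$ has cost exactly $1/D$. Otherwise its cost is greater than $1/D$.

For $\ell=1$, the slack is $0$ in the first case and $-1$ in the second, so (2) applies. At level $\ell+1$, let $u$ be the last child. Claim 1 and (3) give

$$s_{\ell+1}=\frac1{D_{D-3}}-\varepsilon_\ell(u).$$

By induction, this is zero if the probe is matched and negative otherwise. Equation (2) completes the step.

*Step 3: the hub family.* Put $K=g_n(k+3)$ and $I=\{0,\dots,K-3\}$. For each $j\in I$, take a copy of $Q_n^j(k+3)$, with root $r_j$ and probe $v_j$, and give $r_j$ an unlabelled leaf as its parent. Identify all the hubs to one node $h$. The resulting tree is $G_\emptyset$. For $i\in I$, let $Z_i$ be a star with unlabelled centre $z_i$, with $K-i$ leaves labelled $a$ and $i+3$ leaves labelled $b$.

In $G_S$, the only walks of length two from $v_j$ to an item are $v_j,h,z_i$ with $i\in S$. So $W(v_j)=|S|$. A walk ending outside the items cannot witness a match, because $j<K$. The walk to $z_i$ witnesses a match exactly when

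$$(K-i)+j\ge K\quad\text{and}\quad(i+3)+(K-3-j)\ge K,$$

that is, when $i=j$. Claim 2 gives the required equivalence for $|S|\le2$.

*Step 4: the size of $I$.* Each $f_\ell$ is increasing and satisfies $f_\ell(D)\ge D^2+3$. Hence, for $D\ge4$,

$$f_\ell^{(D-3)}(4)\ge2^{2^{D-2}}+3\ge D.$$

By induction, $g_\ell(D)\ge D$ for all $\ell$. Consequently,

$$g_\ell(D)\ge2^{2^{D-2}}+3\qquad(\ell\ge2).\tag{4}$$

Next we show by induction on $\ell$ that $f_\ell(x+2)\ge\mathrm{Ack}_\ell(x)+2$ for all $x\ge2$. This is clear for $\ell=1$. If it holds for $\ell$, then iterating it from $4=2+2$ gives, for all $x\ge1$,

$$f_\ell^{(x)}(4)\ge\mathrm{Ack}_\ell^{(x)}(2)+2\ge\mathrm{Ack}_{\ell+1}(x)+2.\tag{5}$$

Since $f_{\ell+1}(x+2)\ge f_\ell^{(x)}(4)$ for $x\ge2$, the induction is complete. So (5) holds for every $\ell$.

Finally, $n-1\ge2$, so (4) and (5) yield

$$K=g_{n-1}\big(f_{n-1}^{(k)}(4)\big)\ge2^{2^{\mathrm{Ack}_n(k)}}+3.$$

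As $|I|=K-2$, the lemma follows. ∎

**Proof of Theorem 6.** Let $\mathcal N_{n,k}$ consist of the layers from Lemma 8 and the threshold $2-\frac1{k+3}$. It satisfies item 1, and it accepts $v$ exactly when $\varepsilon_n(v)\le\frac1{k+3}$. By Lemma 9 it is preserved under $\sqsubseteq_{n+2}$, so Lemma 1 gives item 2.

Suppose that an augmented MGNN of size $m$ agrees with $\mathcal N_{n,k}$ on trees, and take the hub family from Lemma 10. For distinct $i,j,i'\in I$, the node $r_j$ is accepted in $G_{\{j\}}$ and rejected in $G_{\{i,i'\}}$. Lemmas 3 and 4 give $|I|\le2^{2^m}$. Hence $m>\mathrm{Ack}_n(k)$. ∎

## C Proofs for Section 5.2

**Proof of Theorem 11.** The propositions are $\mathit{red}$ and $p_i,\bar p_i$ for $i\in[n]$. A node is *complete* if, for every $i$, it carries at least one of $p_i,\bar p_i$. For complete nodes, define the non-negative integers

$$e(v)=\sum_i\big(p_i(v)+\bar p_i(v)\big)-n,\qquad \Delta(v,z)=\Big(\sum_ip_i(v)p_i(z)-1\Big)^2+e(v)+e(z).$$

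Let $\Delta^*(v,z)=\Delta(v,z)$ if both nodes are complete and $z$ is red, and let it be zero otherwise.

The classifier $\mathcal C$ accepts $v$ if some walk $v,u,z$ has $\Delta^*(v,z)>0$. Let $R(v)$ count the walks $v,u,z$ with $z$ red and complete. The classifier $\mathcal C'$ accepts $v$ if $\mathcal C$ does or if $R(v)>2^n$.

*Preservation.* Adding some $p_i$ or $\bar p_i$ to a complete node makes its value of $e$ positive. So the condition $\Delta^*(v,z)>0$ survives any increase in labels, and $\mathcal C$ is preserved under homomorphisms. Both classifiers are preserved under $\sqsubseteq_2$, so Lemma 1 applies to them.

*The networks.* Expanding the square gives

$$\Delta^*(v,z)=\sum_{j\in J}c_j\,\alpha_j(v)\,\beta_j(z),\qquad|J|=O(n^2),$$

with integers $c_j$ of magnitude $O(n)$. The bit $\alpha_j$ is the conjunction of completeness and at most two propositions. The bit $\beta_j$ has the same form and also requires $\mathit{red}$. Let $\beta$ indicate that a node is red and complete. Layer 1 copies the labels and computes all $\sigma(p_i+\bar p_i)$. Layer 2 computes $\beta$ and all $\alpha_j,\beta_j$. Later layers copy features as needed.

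For $\mathcal C$, layers 3, 4 and 5 compute

$$X_j=\sigma(\mathrm{MEAN}(\beta_j)),\qquad Y_j=\sigma(\mathrm{MEAN}(X_j)+\alpha_j-1),\qquad\sigma\Big(\sum_jc_jY_j\Big).$$

Since $Y_j=\alpha_j\cdot\mathrm{MEAN}(X_j)$, the last sum equals

$$\sum_{u\in N(v)}\ \sum_{z\in N(u)}\frac{\Delta^*(v,z)}{\deg(v)\deg(u)}.$$

The output is therefore positive exactly when $\mathcal C$ accepts.

For $\mathcal C'$, put $K=2^n+1$ and use the following layers:

- Layer 3 computes $X_j=\sigma(\mathrm{SUM}(\beta_j)/K)$ and $X=\sigma(\mathrm{SUM}(\beta)/K)$.
- Layer 4 computes $Y_j=\sigma(\mathrm{SUM}(X_j)+\alpha_j-1)$ and $Y=\sigma(\mathrm{SUM}(X))=\min(1,R/K)$.
- Layer 5 computes $o_1=\sigma(KY-K+1)$ and $o_2=\sigma(K\sum_jc_jY_j)$.
- Layer 6 outputs $\sigma(o_1+o_2)$, with threshold $1$.

If $R(v)\ge K$, then $o_1=1$. Otherwise $o_1=0$. In that case, as $\beta_j\le\beta$, none of the relevant sums is truncated from above. Then $K\sum_jc_jY_j$ is the integer $\sum\Delta^*(v,z)$, taken over all walks $v,u,z$. So $o_2$ indicates whether $\mathcal C$ accepts.

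*The lower bound.* A node *encodes* $s\subseteq[n]$ if it carries $p_i$ exactly for $i\in s$ and $\bar p_i$ exactly for $i\notin s$. Let $G_\emptyset$ be a star with an unlabelled hub and, for each $q\subseteq[n]$, a non-red leaf $v_q$ encoding $q$. For each $s\subseteq[n]$, let $Z_s$ be a single red node encoding $s$.

In $G_S$ we have $R(v_q)=|S|\le2^n$. So both classifiers accept $v_q$ exactly when $S\not\subseteq U_q$. If $s\cap q=\emptyset$, then $v_q$ is accepted in $G_{\{s\}}$ and rejected in $G_{U_q}$. Lemmas 3 and 5 give the bound. ∎

**Proof of Proposition 12.** (a) Given $(G,v)$, let $T$ be the tree of non-backtracking walks of length at most $L$ from $v$. In the directed case, use all walks. By induction on layers, a node of depth $i$ in $T$ has the same vectors as its endpoint in $G$ up to layer $L-i$. So the GNN gives the same answer at $v$ and at the root of $T$. Moreover, $T$ maps homomorphically to $G$, sending its root to $v$. By preservation, $v$ is accepted exactly when some accepted rooted tree of height at most $L$ maps to $(G,v)$.

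Deleting one of two isomorphic sibling subtrees does not change the pointed graphs to which a tree maps. The number of trees of height at most $i$ without such repetitions is at most $t_i$, where $t_0=2^d$ and $t_{i+1}=2^{d+t_i}$. In layer $i+1$, for $0\le i\le L$, use one bit for each of these trees to record whether it maps to $(G,v)$. Each bit is a non-decreasing function of the label of $v$ and the neighbours' previous bits, and the single-node trees retain the label. A final layer takes a disjunction. The size is at most $(L+1)t_L+1$.

(b) Let the GNN have $L$ layers and size $m$, and let $q$ be a common denominator of its parameters. Every feature is a multiple of $q^{-L}$ in $[0,1]$. Call $(\lambda^{(0)}(v),\dots,\lambda^{(i)}(v))$ the *$i$-trace* of $v$. For each $i\le L$, there are at most $2^d(q^L+1)^m=2^{B^{O(1)}}$ such traces. The $(i+1)$-trace of a node is a function $\Phi_i$ of its label and the multiset of its successors' $i$-traces.

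We keep the labels and compute one bit $x_{i,\tau}$ for each $i$-trace $\tau$. Set $x_{0,\tau}(v)=1$ if $\tau\le\lambda(v)$. Set $x_{i+1,\tau}(v)=1$ if there are a label $\xi\le\lambda(v)$, distinct successors $u_1,\dots,u_r$ of $v$ (possibly none), and $i$-traces $\tau_1,\dots,\tau_r$ such that

$$x_{i,\tau_j}(u_j)\ge1\text{ for all }j\qquad\text{and}\qquad\Phi_i\big(\xi,\{\!\{\tau_1,\dots,\tau_r\}\!\}\big)=\tau.$$

All other bits are zero. Each update is a monotonic layer. Its aggregation tests the condition on successors for every pair $(\xi,\tau)$, and its combination takes the disjunction over $\xi\le\lambda(v)$.

By induction, $x_{i,\tau}(v)=1$ exactly when some directed tree whose root has $i$-trace $\tau$ admits a root-preserving injective homomorphism into the directed tree of walks of length at most $i$ from $v$. For $i=L$, the GNN gives the same answer at the root of the latter tree as at $v$. By preservation, $v$ is therefore accepted exactly when $x_{L,\tau}(v)=1$ for some accepting trace $\tau$. A final disjunction gives an MGNN of size $2^{B^{O(1)}}$. ∎
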